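# The Limiting Learning Rate of YOGI

Claude

*Autonomous unpublished manuscript*

## Abstract

YOGI replaces ADAM's moving average of squared gradients by an additive update, in order to slow the growth of the effective learning rate. We ask where this growth stops, and find that it stops at $1-\beta_2$ times the inverse curvature. For separable, possibly nonconvex problems we prove this with explicit error bounds. On diagonal quadratics the error is at most 9% at the usual values of $\beta_1$ and $\beta_2$, for every sufficiently small learning rate $\eta$. For almost every strongly convex quadratic and starting point, the YOGI step eventually approaches the damped Newton step $-(1-\beta_2)[\nabla^2 f]^{-1}\nabla f$, although its preconditioner is diagonal. This holds in the limit where first $1-\beta_2$ and then $\eta/(1-\beta_2)$ tend to zero. We also prove that YOGI converges linearly on a class of nonconvex problems with a constant learning rate and $\epsilon=0$, a setting that its existing analyses exclude.

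## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} f(x),$$

where $f$ is smooth and is accessed through exact or minibatch gradients. ADAM [12] divides each coordinate of its step by $\sqrt{v_t}+\epsilon$, where $v_t$ is a moving average of squared gradients. When gradients become small this average collapses, and the effective learning rate rises quickly. Zaheer et al. [19] introduced YOGI to restrain the rise: it changes $v_t$ by only $\pm(1-\beta_2)g_t^2$ per step.

Their guarantees for the two methods are nearly identical. Both require $\eta=O(\epsilon/L)$, where $L$ is the smoothness constant, so that the step would be safe even if $v_t$ were zero. They therefore do not say what the additive update computes.

Increments of size $(1-\beta_2)g_t^2$ can be summable, so YOGI's $v_t$ can have a nonzero limit. One might expect this limit to be a complicated function of the whole trajectory. We show that it is given by the Hessian at the minimizer.

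**Contributions.** All our results allow momentum and use constant parameters.

- For separable Polyak–Łojasiewicz (PL) functions and small $\eta$, we show that the effective learning rate of coordinate $i$ tends to $(1-\beta_2)/\partial_i^2f(x^*)$, up to an explicit relative error. Both $\eta$ and the starting point drop out (Theorem 1).
- For nonseparable, possibly nonconvex functions with a single nondegenerate critical point, we show that $v_t$ has a positive limit and that the iterates converge linearly, even with $\epsilon=0$ (Theorem 2). With minibatches of size $b_t$, the threshold for a positive limit is $\sum_t1/b_t<\infty$ (Corollary 2).
- For almost every quadratic with Hessian $H$, we identify the limit in an asymptotic regime. One coordinate $k$ acquires the learning rate $(1-\beta_2)(H^{-1})_{kk}$, and the full step becomes a damped Newton step (Theorem 3).

**Related Work.** The analyses of YOGI in [19, 17] rely on $\epsilon>0$. So does the recent result of Ibragimov and Jentzen [11], who prove convergence of bounded trajectories under decaying learning rates. To our knowledge, the limit of $v_t$ has not been studied.

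For ADAM and RMSPROP, stability of a nondegenerate minimizer requires $\eta=O(\epsilon)$ [4, 15, 14], although linear convergence is possible at degenerate minimizers [1]. Cohen et al. [6] argue that RMSPROP adapts to curvature through sustained oscillation. The mechanism found here involves no oscillation. Das et al. [9] bound the preconditioning effect of a variant of ADAM whose offset is tied to the initial gradient.

ADAGRAD-type methods also have limiting learning rates and can converge linearly [18]. Collins-Woodfin et al. [7] estimate the limit for ADAGRAD-Norm on noiseless least squares. The denominators of ADAGRAD and AMSGRAD [16] never decrease, so their limiting rates vanish as the starting point moves away. YOGI's does not.

Our proofs borrow several ideas: continuous-time limits of adaptive methods [2, 15], differential inclusions [10], sign gradient flow and its sliding motions [8, 13], piecewise linear limits in logarithmic variables [3], and the monotone Rayleigh quotient of homogeneous flows [5]. Loh et al. [14] bound RMSPROP's iterates using a weighted sum of $f$ and $\sqrt v$. Our key quantity is a weighted difference of the two.

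**Notation.** Squares, roots, signs and quotients of vectors are taken coordinatewise, with $\operatorname{sign}(0)=0$. We write $e_k$ for a standard basis vector and $H_{AB}$ for a submatrix. We set $F=f-\min f$ and $F_t=F(x_t)$.

## 2 Preliminaries

Throughout,

$$\alpha=1-\beta_2\in(0,1),\qquad r=\eta/\alpha,\qquad \beta_1\in[0,1).$$

YOGI receives gradients $g_t=\nabla f(x_t)+\xi_t$ and computes

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\
v_t&=v_{t-1}+\alpha\operatorname{sign}(g_t^2-v_{t-1})\,g_t^2,\\
x_{t+1}&=x_t-\eta\, m_t/(\sqrt{v_t}+\epsilon).
\end{aligned}
$$

Gradients are *exact* if every $\xi_t$ is zero. Following the recommendation in [19, Section 4], we take $v_0=\nabla f(x_1)^2$, and we likewise take $m_0=\nabla f(x_1)$. We assume that no coordinate of $\nabla f(x_1)$ is zero. Since $v_t\ge(1-\alpha)v_{t-1}$, the method is then well defined for $\epsilon=0$.

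**Definition 1.** *The effective learning rate at step $t$ is the vector $\eta/(\sqrt{v_t}+\epsilon)$. We write $v_\infty=\lim_t v_t$ when this limit exists.*

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. It is *$\mu$-PL* if it attains its minimum and $\|\nabla f\|^2\ge2\mu F$. Smoothness gives $\|\nabla f\|^2\le 2LF$. Neither property requires convexity.

## 3 Algorithms

### 3.1 Adam

For ADAM our question has a short answer. If the gradients tend to zero, so does their moving average, and the effective learning rate tends to $\eta/\epsilon$. This limit contains no information about $f$. Accordingly, the minimizer of a positive definite quadratic is unstable for RMSPROP whenever $\eta>2\epsilon/\lambda_{\max}(H)$ [14, Theorem 4.5].

### 3.2 Yogi

An informal calculation suggests the answer for YOGI. Take $f(x)=\lambda x^2/2$ and put $s=\sqrt v$. A step that decreases $v$ lowers $s$ by about $\alpha g^2/(2s)$ and lowers $f$ by about $\eta g^2/s$. Such steps therefore conserve

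$$Q=s-\frac{F}{2r}.$$

Far from the minimizer, $s$ follows $|g|=\lambda|x|$. It falls behind at $|x|=2r$, where $Q=\lambda r$, and all later steps decrease $v$. Hence $s\to\lambda r$, and the effective learning rate tends to $\alpha/\lambda$.

Our first theorem makes this precise. All proofs appear in the Appendix.

**Theorem 1.** *Let $f:\mathbb R\to\mathbb R$ be $L$-smooth and $\mu$-PL, with $\kappa=L/\mu$. Run YOGI with exact gradients and $\epsilon=0$, and suppose that*

$$\zeta:=\frac{\kappa\alpha}{1-\beta_1}\le\frac1{30},\qquad F_1\ge2\mu r^2.$$

*Then $v_\infty$ exists and*

$$(1-4\zeta)\,\mu\le\frac{\sqrt{v_\infty}}{r}\le(1+9\zeta)\,L.\tag{1}$$

*Moreover, $F_t\le\delta$ after $O\big(\frac{\sqrt{LF_1}}{\mu\eta}+\frac\kappa\alpha\log(2+\frac{Lr^2}\delta)\big)$ steps. If $f$ is $C^2$ with a unique minimizer $x^*$, then as $\eta\to0$ the factors $\mu$ and $L$ in (1) can both be replaced by $f''(x^*)+o(1)$.*

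On a separable function the coordinates evolve independently, so the theorem applies to each with its own $\kappa$. For quadratics $\kappa=1$, which gives the following.

**Corollary 1.** *Let $f(x)=\frac12\sum_i\lambda_i(x_i-x_i^*)^2$ with arbitrary $\lambda_i>0$. Use exact gradients, $\beta_1=0.9$, $\beta_2=0.999$, $\epsilon=0$ and any $\eta\le\frac\alpha2\min_i|x_{1,i}-x_i^*|$. Then*

$$0.96\,\lambda_i\le\sqrt{v_{\infty,i}}/r\le1.09\,\lambda_i\quad\text{for all } i,$$

*and $\|x_t-x^*\|_\infty\le\delta$ after $O\big(\|x_1-x^*\|_\infty/\eta+\alpha^{-1}\log(2+r/\delta)\big)$ steps.*

When coordinates interact, one of them can keep lowering its $v_{t,i}$ while it follows the others. The next result shows that this process ends.

**Theorem 2.** *Let $f\in C^2(\mathbb R^d)$ be $L$-smooth and coercive. Suppose it has a single critical point $x^*$, with $\nabla^2f(x^*)\succ0$. Fix $x_1$, $\beta_1$, $r>0$ and $K\geq 0$. There is $\alpha_0>0$ such that, whenever $\alpha\le\alpha_0$, $0\le\epsilon\le\alpha_0$, $\eta=r\alpha$ and $\sum_t\|\xi_t\|^2\le K$,*

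$$x_t\to x^*\qquad\text{and}\qquad v_t\to v_\infty\in(0,\infty)^d.$$

*With exact gradients, $x_t$ converges linearly.*

The condition on the errors translates into a condition on minibatch sizes.

**Corollary 2.** *Suppose $\mathbb E\|\xi_t\|^2\le\sigma^2/b_t$ and $\sum_t1/b_t<\infty$. For every $p>0$, the two limits in Theorem 2 hold with probability at least $1-p$ once $\alpha$ and $\epsilon$ are small enough. Conversely, suppose $\sum_t1/b_t=\infty$ and the errors are independent with law $\mathcal N(0,\sigma^2I/(db_t))$, where $\sigma>0$. Then, for any parameters, almost surely no coordinate of $v_t$ has a finite positive limit.*

The schedule $b_t=\Theta(t)$ discussed in [19] thus just misses the threshold.

Our main result identifies the limit for coupled quadratics. "Almost every" refers to Lebesgue measure.

**Theorem 3.** *Let $f(x)=\frac12(x-x^*)^\top H(x-x^*)$. For almost every $H\succ0$ and almost every $x_1$, there is a coordinate $k$ with the following property. For every $\delta>0$ there is $r_0>0$ such that, for $r<r_0$, the number $\alpha_0$ in Theorem 2 can be chosen so that*

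$$\Big\|\frac{\sqrt{v_\infty}}{r}-\frac{e_k}{(H^{-1})_{kk}}\Big\|\le\delta\tag{2}$$

*and, with exact gradients, for all sufficiently large $t$,*

$$\big\|x_{t+1}-x_t+\alpha H^{-1}\nabla f(x_t)\big\|\le\delta\,\big\|\alpha H^{-1}\nabla f(x_t)\big\|.\tag{3}$$

Since $H^{-1}\nabla f(x_t)=x_t-x^*$, inequality (3) determines the rate of convergence from both sides.

**Corollary 3.** *In the setting of (3), for all sufficiently large $t$,*

$$\left|\frac{\|x_{t+1}-x^*\|}{\|x_t-x^*\|}-\beta_2\right|\le\delta(1-\beta_2).$$

**Discussion of the results.** A diagonal matrix cannot approximate $H^{-1}$ on all vectors, but YOGI needs to do so only on the gradients it meets. Every coordinate other than $k$ acquires a learning rate much larger than $\alpha$ and stays nearly optimal given coordinate $k$. That coordinate then sees a scalar problem of curvature $1/(H^{-1})_{kk}$, and learns it. The main work is to prove that almost every trajectory ends in this configuration.

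## 4 An Example

Let $H=\begin{pmatrix}1&a\\a&1\end{pmatrix}$ with $0<|a|<1$, and let $x^*=0$. Start from a point with $|x_{1,1}|>|x_{1,2}|$, so that the first gradient coordinate is also the larger in magnitude.

In the limiting dynamics of Appendix C, both gradient magnitudes initially decrease at the same speed. The second reaches zero first. From then on the second coordinate equals $-a$ times the first, so $k=1$.

The first effective learning rate therefore ends near $\alpha/(1-a^2)$, whereas inverting the diagonal of $H$ would give $\alpha$. YOGI thus compensates for the off-diagonal entry.

## 5 Discussion

In the regimes studied here, YOGI's parameters have separate roles. The learning rate $\eta$ sets the speed far from the solution. The ratio $\eta/(1-\beta_2)$ sets the distance at which curvature is measured. The parameter $\beta_2$ is approximately the final contraction factor.

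Theorem 1 is quantitative, but Theorems 2 and 3 give no explicit $\alpha_0$. In the proof of Theorem 3, the learning rates of the coordinates other than $k$ exceed $\alpha$ by a factor exponential in $1/r$, so $\alpha$ must be correspondingly small. That theorem describes what YOGI computes and does not claim a speedup over gradient descent. We have not determined the behavior on coupled problems when $\beta_2$ is fixed and $\eta\to0$, and we report no experiments.

# Appendix

## A Proof of Theorem 1

Write $s_t=\sqrt{v_t}$, $q=\frac32\alpha\kappa$, $r_-=(1-3\zeta)r$ and $r_+=(1+4\zeta)r$. Note that $\alpha\le\zeta$ and $q\le\frac32\zeta$. Call step $t$ a *down step* if $v_{t-1}>g_t^2$.

**One step.** Suppose that $s_j\ge\frac34\mu r$ for all $j\le t$. Lemma 6 in Appendix D, with $h=4\alpha/(3\mu)$, gives

$$|m_t-g_t|\le2\zeta|g_t|,\qquad L|x_{t+1}-x_t|\le q|g_t|.$$

The average of $f'$ over the step is therefore within $q|g_t|/2$ of $g_t$, and

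$$(1-2\zeta)(1-\tfrac q2)\frac{\eta g_t^2}{s_t}\le F_t-F_{t+1}\le(1+2\zeta)(1+\tfrac q2)\frac{\eta g_t^2}{s_t}.\tag{4}$$

On a down step,

$$2r(s_{t-1}-s_t)=\frac{\eta g_t^2}{s_t}\cdot\frac{2s_t}{s_{t-1}+s_t},$$

and the last factor lies in $[\sqrt{1-\alpha},1]$. Using $\zeta\le1/30$, we obtain on down steps

$$\frac{F_t-F_{t+1}}{2r_+}\le s_{t-1}-s_t\le\frac{F_t-F_{t+1}}{2r_-}.\tag{5}$$

The right inequality also holds on the other steps, since they do not decrease $s$.

**Lower bound.** We show by induction that $s_t\ge(1-\alpha)\mu r_-$, which is at least $(1-4\zeta)\mu r$. First, $s_1=|g_1|\ge2\mu r$. If the claim holds before step $t$, then $s_t\ge\sqrt{1-\alpha}\,s_{t-1}\ge\frac34\mu r$, so (4) and (5) hold through step $t$.

A down step $j$ leaves $v_j\ge(1-\alpha)g_j^2$, and other steps do not decrease $v$. Hence

$$v_j\ge(1-\alpha)\min_{i\le j}g_i^2.\tag{6}$$

Let $\Phi=2(1-\alpha)\mu r_-^2\le F_1$, and let $j\le t$ be the last index with $F_j\ge\Phi$. By (6), the PL inequality and the monotonicity of $F_i$, we have $s_j\ge2(1-\alpha)\mu r_-$. By (5), steps $j+1,\dots,t$ lower $s$ by at most $\Phi/(2r_-)=(1-\alpha)\mu r_-$. This completes the induction.

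**Upper bound.** Let $j\le t$ be the last step that is not a down step. Step 1 is such a step, so $j$ exists. With $C=\sqrt{1+\alpha}/(1-q)$,

$$s_j\le\sqrt{1+\alpha}\,|g_j|\le C|g_{j+1}|\le C\sqrt{2LF_{j+1}}.$$

Put $y=F_{j+1}-F_{t+1}\geq 0$. Summing (5), using $\sqrt{F_{j+1}}\le\sqrt{F_{t+1}}+\sqrt y$, and maximizing over $y$ gives

$$s_t\le C\sqrt{2LF_{j+1}}-\frac y{2r_+}\le C\sqrt{2LF_{t+1}}+C^2Lr_+.\tag{7}$$

By (4) and (7),

$$F_t-F_{t+1}=\Omega\Big(\frac{\eta\mu F_t}{\sqrt{LF_t}+Lr}\Big).$$

While $F_t\ge Lr^2$, each step lowers $\sqrt{F_t}$ by $\Omega(\eta\mu/\sqrt L)$. Afterwards, each step multiplies $F_t$ by at most $1-\Omega(\alpha/\kappa)$. This proves the iteration bound.

It also gives $\sum_tg_t^2<\infty$, so $v_\infty$ exists. Letting $t\to\infty$ in (7) and using $C^2(1+4\zeta)\le1+9\zeta$ proves (1).

**Local constants.** The PL inequality gives $F(x)\ge\mu(x-x^*)^2/2$, so $f''(x^*)>0$. Fix $0<\mu'<f''(x^*)<L'$. There is $\bar F>0$ such that $2\mu'F\le f'^2\le2L'F$ wherever $F\le\bar F$.

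Let $\Phi'=2(1-\alpha)\mu'r_-^2$. For small $r$ we have $F_1\geq\Phi'$, and $F\ge\Phi'$ implies $f'^2\ge2\mu'\Phi'$. The argument following (6) then applies with $\mu'$.

For large $t$, positivity of $s_t$ in the first inequality of (7) forces $F_{j+1}=O(Lr^2)$. This is below $\bar F$ for small $r$, so (7) holds with $L'$. ∎

## B Proof of Theorem 2

We use the time variable $\tau=\eta t$. A *flow* is a locally Lipschitz curve $(x,v):[0,\infty)\to\mathbb R^d\times(0,\infty)^d$ that starts at $(x_1,v_0)$ and satisfies, almost everywhere,

$$\dot x=-u,\qquad \dot v_i=\theta_ig_i^2/r.\tag{8}$$

Here $g=\nabla f(x)$, $s=\sqrt v$ and $u=g/s$. The function $\theta_i$ takes values in $[-1,1]$ and equals $\operatorname{sign}(|u_i|-1)$ when $|u_i|\ne1$. We do not need uniqueness of flows.

Put $N=\sum_is_iu_i^2=\sum_ig_i^2/s_i$. Differentiation gives

$$\frac{d}{d\tau}\log s_i=\frac{\theta_iu_i^2}{2r},\qquad\dot F=-N,\qquad\dot N=-2u^\top\nabla^2f\,u-\sum_i\frac{\theta_is_iu_i^4}{2r}.\tag{9}$$

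Since $\theta_i<0$ requires $|u_i|\le1$,

$$\dot N\le-2u^\top\nabla^2f\,u+\frac N{2r}\min\{1,\|u\|^2\}.\tag{10}$$

If $\nabla^2f\succeq\mu I$ along the flow after time $\tau_0$, integration yields

$$N(\tau)+2\mu\int_{\tau_0}^\tau\|u\|^2\le N(\tau_0)+\frac{F(\tau_0)}{2r}.\tag{11}$$

**Lemma 1.** *Along every flow, $s$ is bounded by a constant independent of $r$, $x\to x^*$, and $v$ has a limit $v(\infty)\in(0,\infty)^d$.*

*Proof.* The flow stays in the initial sublevel set, on which $\|g\|\le G$ for some $G$. Since $v_i$ decreases whenever it exceeds $g_i^2$, we have $s_i\le G$.

Thus $\dot F\le-\|g\|^2/G$, and $\liminf\|g\|=0$. As the critical point is unique and $F$ is monotone, $F\to0$ and $x\to x^*$. Inequality (11) now applies for large $\tau_0$ and gives $\int\|u\|^2<\infty$. By (9), each $\log s_i$ has a finite limit. ∎

**Lemma 2.** *Fix $r$, and take a sequence of runs with $\alpha,\epsilon\to0$ and $\sum_t\|\xi_t\|^2\le K$. Along a subsequence, the linear interpolations of $(x_t,v_t)$ converge to a flow uniformly on $[0,\infty)$. In all but finitely many of these runs, $x_t\to x^*$ and $v_t$ converges.*

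*Proof.* Let $d_t=m_t-\nabla f(x_t)$. The momentum update gives

$$\|d_t\|\le\beta_1\|d_{t-1}\|+L\|x_t-x_{t-1}\|+\|\xi_t\|.\tag{12}$$

*Bounded times.* For $\eta t\le T$, the bound $v_t\ge(1-\alpha)^tv_0$ keeps $v_t$ uniformly away from zero. Also $\|m_t\|\le L\max_{j\le t}\|x_j-x^*\|+\sqrt K$. By Gronwall's inequality, $x_t$, $m_t$ and $g_t$ are uniformly bounded. The interpolations are therefore equi-Lipschitz.

Pass to a subsequence on which they converge locally uniformly and the signs in the update of $v_t$ converge weak-$*$ to some $\theta$. Cauchy–Schwarz and (12) give

$$\eta\sum_{t\le T/\eta}(\|\xi_t\|+\|d_t\|)=O(\sqrt\eta),$$

so the limit satisfies (8). Near a time at which $v_i\ne g_i^2$, the discrete sign equals $\operatorname{sign}(g_i^2-v_i)$ unless $\|\xi_t\|$ exceeds a fixed positive number. This happens at a bounded number of steps. Hence $\theta_i$ has the required value, and the limit is a flow.

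*The tail.* Let $V=\{v:v(\infty)/4\le v\le4v(\infty)\}$ and $t_0=\lceil T/\eta\rceil$. The constants $c,C>0$ below do not depend on $T$ or on the run. Suppose $v_t\in V$ for $t_0\le t\le t_1$.

For small $\eta$, smoothness and Young's inequality give

$$F_{t+1}\le F_t-c\eta\|m_t\|^2+C\eta\|d_t\|^2.\tag{13}$$

Unrolling (12) and summing squares gives

$$\sum_{t=t_0}^{t_1}\|d_t\|^2\le C\Big(\|d_{t_0}\|^2+K+\eta^2\sum_{t=t_0}^{t_1}\|m_t\|^2\Big).$$

Combining these with $g_t=m_t-d_t+\xi_t$, we obtain

$$F_{t_1+1}+c\eta\sum_{t=t_0}^{t_1}\|g_t\|^2\le F_{t_0}+C\eta(\|d_{t_0}\|^2+K).\tag{14}$$

For fixed $T$, the right side tends to the value $F(T)$ of the flow. Inequality (14) also bounds $g_{t_1+1}$, since $\|g_{t_1+1}\|\le\sqrt{2LF_{t_1+1}}+\sqrt K$. Therefore

$$\|v_{t_1+1}-v_{t_0}\|_1\le\alpha\sum_{t=t_0+1}^{t_1+1}\|g_t\|^2\le CF(T)+o(1).$$

If $T$ is large and then $\alpha$ is small, this puts $v_{t_1+1}$ in $V$. By induction, both estimates hold for all $t_1$. Since $F(T)$ can be made arbitrarily small, the convergence to the flow is uniform on $[0,\infty)$.

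Finally, $\sum_t\|g_t\|^2<\infty$. Thus $v_t$ converges and $\nabla f(x_t)\to0$. The iterates are bounded, so $x_t\to x^*$. ∎

If Theorem 2 were false, there would be a sequence of failing runs with $\alpha,\epsilon\to0$. Lemmas 1 and 2 give both limits along a subsequence. Along it, all effective learning rates are $O(\eta)$. With exact gradients, Lemma 6 then gives

$$\|m_t-g_t\|=O(\eta)\|g_t\|\quad\text{uniformly in }t.\tag{15}$$

By (13), $F_{t+1}\le F_t-c\eta\|g_t\|^2$ for large $t$. Local strong convexity gives linear convergence, so these runs do not fail. ∎

**Proof of Corollary 2.** For the first claim, apply Markov's inequality and take $K=\sigma^2p^{-1}\sum_tb_t^{-1}$.

For the converse, almost surely $g_{t,i}^2\ne v_{t-1,i}$ for all $t$. A finite positive limit of $v_{t,i}$ would then force $g_{t,i}\to0$. All late steps would decrease $v_{t,i}$, giving $\sum_tg_{t,i}^2<\infty$.

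Let $\xi'_t=\xi_{t,i}$ if $\partial_if(x_t)\ge0$, and $\xi'_t=-\xi_{t,i}$ otherwise. These are independent centered Gaussians with nonsummable variances, and $g_{t,i}^2\ge\max\{\xi'_t,0\}^2$. By Kolmogorov's three-series theorem, $\sum_tg_{t,i}^2=\infty$ almost surely. ∎

## C Proof of Theorem 3

Take $x^*=0$. Along a flow, define $c_i=-r\log v_i$. Then

$$\dot g=-Hu,\qquad\dot c_i=-\theta_iu_i^2,\qquad\dot u_i=-\frac{(Hu)_i}{s_i}-\frac{\theta_iu_i^3}{2r}.\tag{16}$$

We construct a piecewise linear path, show that $(g,c)$ follows it as $r\to0$, and then analyze the final approach to the minimizer.

### C.1 The limiting path

A *pattern* is a nonzero vector $\pi\in\{-1,0,1\}^d$. Coordinate $i$ is *active* if $\pi_i\ne0$ and *passive* otherwise. Let $z=z(\pi)$ be the unique vector with $z_i=\pi_i$ for active $i$ and $(Hz)_i=0$ for passive $i$.

We assume that

$$|z_i(\pi)|\notin\{0,1\}\quad\text{for every pattern }\pi\text{ and every passive }i.\tag{17}$$

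This holds for almost every $H$, because $z_i(\pi)$ is a nonconstant rational function of $H$. Indeed, for an active $j$ and $H=I+a(e_ie_j^\top+e_je_i^\top)$, it equals $-a\pi_j$.

The state of coordinate $i$ on the path is a pair $(\bar g_i,\bar c_i)$ with $\bar c_i\ge0$ and $\bar g_i\bar c_i=0$. These pairs form three half-lines, or *legs*, joined at a *center*. The legs $\bar g_i>0$, $\bar g_i<0$ and $\bar c_i>0$ correspond to $\pi_i=1,-1,0$. Let $y_i=|\bar g_i|+\bar c_i$ be the distance from the center.

The path starts at $(Hx_1,0)$. While its pattern is $\pi$, it obeys

$$\dot{\bar g}=-Hz,\qquad\dot{\bar c}_i=\operatorname{sign}(1-|z_i|)\,z_i^2.\tag{18}$$

To continue the path through a center, fix $i$ and the pattern of the other coordinates. Let $B$ be the set of passive coordinates among them. For any $u$ that agrees with $\pi$ on the other active coordinates, block elimination gives

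$$(Hu)_i=\lambda(u_i-w)+H_{iB}H_{BB}^{-1}(Hu)_B,\qquad\lambda=H_{ii}-H_{iB}H_{BB}^{-1}H_{Bi}>0,\tag{19}$$

where $w$ does not depend on $u$.

If no other coordinate is active, then $w=0$ and $\lambda=1/(H^{-1})_{ii}$. Otherwise $w$ is the value of $z_i$ when $i$ is passive, so $|w|\notin\{0,1\}$. In that case $\dot y_i$ takes the values

$$\lambda(w-1),\qquad-\lambda(w+1),\qquad\operatorname{sign}(1-|w|)\,w^2$$

on the three legs. All are nonzero, and exactly one is positive. We call its leg *outgoing*. In particular, every $\dot y_i$ is nonzero in every pattern.

When some $y_i$ reaches zero, there are three possibilities.

- If another $y_j$ vanishes at the same time, the path stops at a *tie*.
- If there is no tie and $i$ was the only active coordinate, the path *terminates*.
- Otherwise $i$ *switches* to its outgoing leg.

**Lemma 3.** *Under (17), for almost every $x_1$ the path terminates after finitely many switches.*

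*Proof.* Fix a finite sequence of patterns. Each phase projects $y$ onto a hyperplane $\{y_j=0\}$ along a vector with no zero entry. The first projection is onto. Each later one is a linear bijection between two coordinate hyperplanes. A tie therefore confines $y(0)$ to a proper subspace. There are countably many finite sequences, so almost every $x_1$ avoids ties.

The norm $\|\bar g\|_1$ decreases at speed $\pi^\top Hz=z^\top Hz\ge\lambda_{\min}(H)$, so the path has finite duration. It remains to exclude an accumulation of switches at a time $T$.

Suppose this occurs, and let $I$ be the set of coordinates that switch infinitely often. Then $\bar g_I(T)=0$, and the other coordinates have a fixed pattern near $T$. Eliminating the passive ones among them gives

$$\dot{\bar g}_I=-\Lambda(z_I-w_I)$$

for a fixed matrix $\Lambda\succ0$ and a fixed vector $w_I$.

Use the inner product defined by $\Lambda^{-1}$, and put $\rho=|\bar g_I|$. Then

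$$(\rho^2/2)'=-\|\bar g_I\|_1+w_I^\top\bar g_I$$

is continuous and vanishes at $T$. Between switches, $(\rho^2/2)''=|\dot{\bar g}_I|^2$. Thus $\rho^2$ is convex.

If $\rho$ vanished before $T$, it would remain zero, and there would be no further switches. Hence $\rho>0$, so some coordinate of $I$ is active. It follows that $\dot{\bar g}_I$ takes finitely many values, all nonzero, and therefore $\rho\asymp T-\tau$.

Let $\omega=\bar g_I/\rho$. Let $Z$ be the finite set consisting of the normalized values of $\dot{\bar g}_I$ and their negatives. For some $c_0>0$,

$$\rho\ddot\rho=|\dot{\bar g}_I|^2-\langle\dot{\bar g}_I,\omega\rangle^2\ge c_0\operatorname{dist}(\omega,Z)^2.$$

Since $\dot\rho$ is continuous and bounded,

$$\int^T\operatorname{dist}(\omega,Z)^2\,\frac{d\tau}{T-\tau}<\infty.$$

As a function of $-\log(T-\tau)$, the curve $\omega$ is Lipschitz. Its distance to $Z$ must therefore tend to zero, and so $\omega$ converges to one point of $Z$. This unit vector has a nonzero coordinate. That coordinate of $\bar g_I$ is nonzero near $T$ and cannot switch, which contradicts the definition of $I$. ∎

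From now on, fix a terminating path. Let $T$ be its final time and $k$ its last active coordinate. Then $\bar c_j(T)>0$ for all $j\ne k$.

### C.2 Flows follow the path

Choose any flow for each $r$. All limits in C.2 and C.3 are taken as $r\to0$.

Consider a time $\tau<T$ that is not a switching time, with pattern $\pi$. We say that the flows *track at $\tau$* if $(g,c)\to(\bar g,\bar c)$ and $u\to z(\pi)$ at that time, and $u_j=\pi_j$ exactly for active $j$ and small $r$. They track at time $0$.

**Lemma 4.** *The flows track at every such time.*

*Proof.* Wherever $v_j\ne g_j^2$, equation (8) gives

$$\frac d{d\tau}|v_j-g_j^2|\le-\frac{g_j^2}r+2|g_j||\dot g_j|.\tag{20}$$

So the equality $|u_j|=1$ persists while $|g_j|\ge2r|\dot g_j|$. If $|g_j|$ is bounded below and $\dot g_j$ is bounded, this equality is also reached within time $O(r)$.

*Step 1: estimates on short windows.* Fix a large constant $U$, depending only on $H$ and specified below. Let $\ell$ be a Lipschitz constant for the path, and for $(g,c)$ while $\|u\|_\infty\le U$.

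A *window* is an interval $[\tau_-,\tau_+]$, together with at most one distinguished coordinate $i$ and a number $\gamma>0$, such that

$$y_j(\tau_-)\ge3\gamma\ \ (j\ne i),\qquad y_i(\tau_-)\le\gamma/2,\qquad\ell(\tau_+-\tau_-)\le\gamma/4.$$

Each switching time, and $T$ itself, lies in the interior of an arbitrarily short window whose distinguished coordinate is the one that reaches its center. By compactness, the rest of $[0,T]$ splits into finitely many windows with no distinguished coordinate. It suffices to carry tracking across one window.

Suppose the flows track at $\tau_-$. Let $B$ be the set of passive coordinates other than $i$. Until $\|u\|_\infty$ reaches $U$, the following hold for small $r$.

- Each active $j\ne i$ has $|g_j|\ge2\gamma$, so $u_j=\pi_j$ by (20).
- Each $j\in B$ has $c_j\ge2\gamma$, so $1/s_j\ge e^{\gamma/r}$.
- The distinguished coordinate has $c_i\le\gamma$, so $1/s_i\le e^{\gamma/(2r)}$.

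By (16), the vector $\psi=(Hu)_B$ satisfies

$$\dot\psi=-H_{BB}\operatorname{diag}(1/s_B)\,\psi+O(e^{\gamma/(2r)}).$$

In the norm defined by $H_{BB}^{-1}$, this gives $\frac d{d\tau}|\psi|\le-c_0e^{\gamma/r}|\psi|+O(e^{\gamma/(2r)})$ for some $c_0>0$. Since $\psi(\tau_-)\to0$, we have $\psi\to0$ uniformly.

If there is a distinguished coordinate, (19) now gives

$$\dot g_i=-\lambda(u_i-w_r),\qquad\dot u_i=-\frac{\lambda(u_i-w_r)}{s_i}-\frac{\theta_iu_i^3}{2r},\tag{21}$$

where $w_r(\tau)\to w$ uniformly. Thus $|u_i|$ decreases whenever it exceeds $\max\{1,|w_r|\}$, and so $|u_i|\le|w|+2$.

The vector $u_B$ is determined by $\psi$ and the remaining coordinates of $u$. Hence $\|u\|_\infty$ has a bound that depends only on $H$. Choosing $U$ above this bound shows that all these estimates hold on the whole window.

*Step 2: windows without a switch.* Here $u\to z(\pi)$ uniformly. By (16) and (17), $\dot g$ and the passive $\dot c_j$ converge to the velocities in (18). For active $j$, we have $c_j=-r\log g_j^2\to0$. So tracking continues.

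*Step 3: windows with a switch.* Let $(\tilde g,\tilde c)$ be any subsequential uniform limit of $(g_i,c_i)$. Since $s_i$ is bounded, $\tilde c\ge0$. Since $|g_i|\le Us_i$, we have $\tilde g\tilde c=0$.

Where $\tilde g\ne0$, inequality (20) gives $u_i=\operatorname{sign}\tilde g$ locally, for small $r$. Where $\tilde c>0$, the value $s_i$ is exponentially small, and (21) gives $u_i\to w$ locally uniformly. The limit therefore moves along each leg at the speed prescribed for the path. It reaches the center at the switching time and can leave only along the outgoing leg.

We must show that it cannot rest at the center. Suppose that it rests on an interval, and let $J$ be the second half of that interval. Drop the index $i$. On each half, (16) and (21) show that the mean of $u$ tends to $w$ and the mean of $\theta u^2$ tends to $0$.

*Case $w>1$.* For small $r$, we have $u\ge1$ somewhere in the first half. By (21), $\dot u>0$ when $0<u<1$, so $u\ge1$ throughout $J$. Almost everywhere on $\{u=1\}$ we have $\dot u=0$, which forces $\theta>0$. Hence $\theta u^2\ge u-1$ almost everywhere on $J$. Taking means gives $0\ge w-1$, a contradiction. The case $w<-1$ is symmetric.

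*Case $0<|w|<1$.* For small $r$, we have $|u|\le1$ somewhere in the first half, and hence throughout $J$. Let $E=\{\tau\in J:|u|=1\}$. Almost everywhere on $E$,

$$\dot s=\frac d{d\tau}|g|=-\lambda(1-uw_r)\le-\lambda(1-|w|)/2.$$

On the rest of $J$ we have $\theta=-1$, so $\dot s\le0$. At the first point of $E$, if there is one, $s=|g|\to0$. Thus the measure of $E$ tends to zero. By Jensen's inequality, the mean of $\theta u^2$ on $J$ is at most $-w^2+o(1)$, again a contradiction.

So $(g_i,c_i)$ converges to the path. It follows that $u\to z$ boundedly at every time in the window except the switch, with exact equality on active coordinates for small $r$. Integrating (16) as in Step 2 handles the other coordinates. ∎

### C.3 The final approach

Put $\lambda=1/(H^{-1})_{kk}$.

**Lemma 5.** *Uniformly over flows, $s(\infty)/r\to\lambda e_k$. Moreover, there is a constant $C_0$ such that $\limsup_{\tau\to\infty}N/F\le C_0/r$ for all small $r$ and all flows.*

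*Proof.* Apply Step 1 above to the window around $T$. There $i=k$, $w=0$ and $|u_k|\le1$. Hence $|\dot g_k|\le\lambda':=\lambda(1+\sup|w_r|)$, and $\lambda'\to\lambda$.

By (20), $|u_k|=1$ until $|g_k|$ reaches $2\lambda'r$. Until then, $|g_k|$ decreases at speed $\lambda+o(1)$. It therefore reaches this value inside the window, at a time $\tau_*=T+o(1)$. At that time,

$$s_k=|g_k|=2\lambda'r,\qquad s_j\le e^{-\gamma/r}\ \text{ and }\ |u_j|\le U\quad(j\ne k).$$

In particular, $N(\tau_*)=O(r)$ and $F(\tau_*)\asymp r^2$.

By (11), $N=O(r)$ on $[\tau_*,\infty)$ and

$$\int_{\tau_*}^\infty\|u\|^2=O(r).\tag{22}$$

By (9), each $\log s_j$ changes by only $O(1)$ after $\tau_*$. So for $j\ne k$, both $s_j$ and $g_j^2\le s_jN$ stay exponentially small in $1/r$. Consequently, uniformly on $[\tau_*,\infty)$,

$$F=\tfrac12g^\top H^{-1}g=\frac{g_k^2}{2\lambda}+o(r^2).$$

Now let $Q=s_k-F/(2r)$. Then $Q(\tau_*)=\lambda r+o(r)$, and

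$$\dot Q=\frac{(1+\theta_k)s_ku_k^2}{2r}+\sum_{j\ne k}\frac{s_ju_j^2}{2r}\ge0.$$

The first term vanishes when $|u_k|<1$. By (22), the second has total integral $o(r)$ on $[\tau_*,\infty)$. At any time $\tau\geq\tau_*$ when $|u_k|\ge1$,

$$Q\le|g_k|-\frac{g_k^2}{4\lambda r}+o(r)\le\lambda r+o(r).$$

Going back from an arbitrary time to the last such time shows that $Q\le\lambda r+o(r)$ throughout $[\tau_*,\infty)$. Since $Q$ is nondecreasing, $s_k(\infty)=Q(\infty)=\lambda r+o(r)$.

For the second claim, note that $x$ never vanishes, since it solves a linear equation with locally bounded coefficients. Cauchy–Schwarz gives $N^2=(u^\top Hx)^2\le2F\,u^\top Hu$. By (10),

$$\frac d{d\tau}\log\frac NF\le-\frac{2u^\top Hu}N+\frac{\|u\|^2}{2r}+\frac NF\le\frac{\|u\|^2}{2r}.$$

Since $N/F=O(1/r)$ at $\tau_*$, estimate (22) preserves this bound for all later times. Both conclusions are uniform because the flows were chosen arbitrarily. ∎

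### C.4 Return to the iteration

For a flow, let $M=\operatorname{diag}(s(\infty))^{-1}H$. This matrix is self-adjoint for the inner product defined by $H$, whose norm we write as $|\cdot|$. Let $\lambda_1\le\dots\le\lambda_d$ be its eigenvalues. By Lemma 5,

$$(rM)^{-1}\to\lambda H^{-1}e_ke_k^\top,$$

which has eigenvalues $1,0,\dots,0$. Thus $r\lambda_1\to1$ and $r\lambda_2\to\infty$. (For $d=1$, the statements about $\lambda_2$ and $\chi$ below are not needed.)

Choose $r_0$ so that every flow with $r<r_0$ satisfies the second claim of Lemma 5, and also

$$\|s(\infty)/r-\lambda e_k\|\le\delta/2,\qquad|r\lambda_1-1|\le\delta/2,\qquad\lambda_2>\max\{2\lambda_1,2C_0/r\}.$$

Split $x=x^\parallel+x^\perp$ along the first eigenvector and its orthogonal complement, and put $\chi=|x^\perp|/|x^\parallel|$. As $\tau\to\infty$, the ratio $N/(2F)$ differs by $o(1)$ from the Rayleigh quotient of $M$ at $x$. Lemma 5 therefore gives $\limsup|x^\perp|^2/|x|^2<1/4$. In particular, $\chi<1$ at all late times.

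Fix $r<r_0$, and suppose that the theorem fails for a sequence of runs with $\alpha,\epsilon\to0$. Pass to the subsequence and flow of Lemma 2. Uniform convergence gives (2) for all but finitely many of these runs.

For (3), assume exact gradients and fix $0<\nu<(\lambda_2-\lambda_1)/4$. Choose a time $\tau_0$ large, and then $\alpha$ small. By Lemma 2 and (15), for all $t\ge t_0=\lceil\tau_0/\eta\rceil$,

$$x_{t+1}=x_t-\eta(Mx_t+\Delta_t),\qquad|\Delta_t|\le\nu|x_t|,$$

and we also have $\chi_{t_0}\le1$ and $\eta\lambda_d\le1$. Whenever $\chi_t\le1$, we have $|x_t|\le2|x_t^\parallel|$, and so

$$\chi_{t+1}\le\frac{(1-\eta\lambda_2)\chi_t+2\eta\nu}{1-\eta\lambda_1-2\eta\nu}\le1.$$

It follows that $\limsup_t\chi_t\le2\nu/(\lambda_2-\lambda_1-2\nu)$.

For large $t$ we thus have $Mx_t+\Delta_t=\lambda_1x_t+O(\nu\|x_t\|)$, with a constant that depends only on $H$ and the flow. Since $\eta=r\alpha$,

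$$\|x_{t+1}-x_t+\alpha x_t\|\le\big(|r\lambda_1-1|+O(\nu)\big)\,\alpha\|x_t\|.$$

For small $\nu$ this is (3), because $x_t=H^{-1}\nabla f(x_t)$. So these runs do not fail, which is a contradiction. ∎

## D Auxiliary Lemma

The following lemma bounds the error due to momentum when the effective learning rates are small.

**Lemma 6.** *Let $f$ be $L$-smooth and let the gradients be exact. Suppose that all effective learning rates through step $t$ are at most $h$, and that $\nu:=\frac{3hL}{2(1-\beta_1)}\le\frac18$. Then, with $q=\frac98hL$, for all $j\le t$,*

$$\|m_j-g_j\|\le\nu\|g_j\|,\qquad L\|x_{j+1}-x_j\|\le q\|g_j\|.$$

*Proof.* We use induction, starting from $m_1=g_1$. The first inequality at step $j$ gives $\|x_{j+1}-x_j\|\le h(1+\nu)\|g_j\|$, which implies the second. Hence $\|g_{j+1}-g_j\|\le q\|g_j\|$, and

$$\|m_{j+1}-g_{j+1}\|=\beta_1\|m_j-g_{j+1}\|\le\beta_1\frac{\nu+q}{1-q}\,\|g_{j+1}\|.$$

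The coefficient is at most $\nu$, because $q(1+\nu)=\frac34\nu(1-\beta_1)(1+\nu)\le\nu(1-\beta_1)$. ∎
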